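# Coresets for $k$-median clustering of arbitrary curves under the Fréchet distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Known coresets for $k$-median clustering of curves in $\mathbb R^d$ under the continuous Fréchet distance, with centers of at most $l$ vertices, grow with the number $m$ of vertices of an input curve. We remove $m$ altogether. For any finite set of continuous curves, polygonal or not, importance sampling gives a *coreset up to rounding* of size
$$O\Big(\frac{kl}{\varepsilon^2}\Big(d\log\frac l\varepsilon+\log k\Big)\Big).$$
The coreset defines a map from $l$-vertex curves to $l$-vertex curves that worsens no solution by more than a factor $1+\varepsilon$, and it estimates the cost of every rounded solution within $1\pm\varepsilon$. Any approximate solution for the coreset therefore becomes, once rounded, an almost equally good solution for the input.

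The proof rests on a compression theorem. Given any finite set of curves and any center, $O(l)$ of the curves and $O(dl\log(l/\varepsilon))$ bits determine a center that is, up to a factor $1+\varepsilon$, at least as close to every curve of the set. We also prove that the rounding cannot be omitted, and that the sample size is optimal in $k$, $l$, $d$ and $\varepsilon$ simultaneously, up to a logarithmic factor.

## 1 Introduction

This paper concerns $k$-median clustering of $n$ curves in $\mathbb R^d$ under the continuous Fréchet distance, where each center is a polygonal curve with at most $l$ vertices. Nath [17] gave coresets for this problem whose size is independent of $n$ but grows with the number $m$ of vertices per input curve, and asked for an extension to piecewise smooth curves. We construct coresets of size $\tilde O(kld/\varepsilon^2)$ for *all continuous curves*, with no dependence on any measure of their complexity (Theorem 8). The guarantee involves rounding the centers, which uses only the coreset and keeps the bound of $l$ vertices. Without rounding, no bound independent of $m$ is possible, even on the real line (Theorem 9). A sample of size $\Omega(kld/\varepsilon^2)$ is necessary, however it is processed (Theorem 10).

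The Fréchet distance is used because it depends on the shape of a trajectory and not on how densely the trajectory was recorded. One would likewise hope that the number of trajectories needed to find good centers depends only on the $kld$ coordinates being sought. The usual analysis bounds the error of a sample uniformly over all centers, and by Theorem 9 it cannot establish this. We show that it is nevertheless true.

**Problem definition.** We use the $(k,C)$-median setting of [17, 18]. Let $(X,\mathtt d)$ be a pseudometric space, and let $C\subseteq X$ be the set of allowed centers. The input is a finite set $P\subseteq X$ with positive weights $\mu$ summing to one. A *solution* is a nonempty set $S\subseteq C$ of at most $k$ centers, and
$$\mathrm{cost}(P,S)=\sum_{p\in P}\mu(p)\,\mathtt d(p,S).$$
We write $\Delta$ for the optimal cost. A finite set $Q\subseteq X$ with positive weights $\omega$ is a **strong $\varepsilon$-coreset** if $\mathrm{cost}(Q,S)\in(1\pm\varepsilon)\,\mathrm{cost}(P,S)$ for all solutions $S$.

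We call $(Q,\omega)$, together with a map $\varphi:C\to C$, an **$\varepsilon$-coreset up to rounding** if the following hold for every solution $S$.

- **(R1)** Rounding does not hurt:
$$\sum_{p\in P}\mu(p)\max_{\sigma\in S}\big[\mathtt d(p,\varphi(\sigma))-(1+\varepsilon)\,\mathtt d(p,\sigma)\big]_+\le\varepsilon\Delta,$$
and the same holds with $(Q,\omega)$ in place of $(P,\mu)$.
- **(R2)** Rounded solutions are estimated correctly: $\mathrm{cost}(Q,\varphi(S))\in(1\pm\varepsilon)\,\mathrm{cost}(P,\varphi(S))$.

For $\varepsilon<1/2$ these conditions give
$$\mathrm{cost}(P,\varphi(S))\le\min\Big\{(1+2\varepsilon)\,\mathrm{cost}(P,S),\ \frac{1+\varepsilon}{1-2\varepsilon}\,\mathrm{cost}(Q,S)\Big\},$$
and the optimal cost on $Q$ is at most $(1+\varepsilon)(1+2\varepsilon)\Delta$. So one may run any approximation algorithm on $Q$ and round its output, losing a factor $1+O(\varepsilon)$. Our $\varphi$ is computed from $Q$ alone, so $P$ can be discarded.

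**Challenges and techniques.** A good center lies close to a known coarse curve, but its vertices may sit anywhere along that curve's edges, which can be arbitrarily long. Earlier approaches locate them by pointing to vertices of input curves. A pointer costs $\log m$ bits, and a smooth curve offers nothing to point to.

We let the input curves supply the locations instead. Suppose two edges of the center have been described, and the part between them has not. Extend the two edges towards each other for as long as every input curve tolerates it. Each stopping point is determined by a single curve, however complicated that curve is. We prove that the undescribed part can then be contracted, *without adding a vertex*, to a scale that can be read off the stopping points and the two edges. After this, either that part is small enough to put on a grid, or one more of its edges has a short description.

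For an unsampled curve to be hurt, it must stop an extension in an interval where no sampled curve does. Such curves are rare, simultaneously for all centers. This is why (R1) holds for every solution.

**Related work.** Driemel, Krivošija and Sohler [10] introduced the problem. For $d=1$ they showed that a constant-size sample yields a constant-size set of candidate medians. Their observation that a vertex needed by no sampled curve can be dropped is the closest precursor of our argument, but their signatures are specific to the line. In higher dimensions, Buchin, Driemel and Rohde [5] used shortcutting to obtain candidates with $2l-2$ vertices, and Cheng and Huang [7] kept the bound $l$. In both papers the number of candidates is polynomial in $m$, with an exponent that grows with $l$.

Strong coresets were studied in [17, 6, 3]. The best published sizes we know are $\tilde O(kdl\,\varepsilon^{-2}\log m)$, by Cohen-Addad et al. [8], and $\tilde O(kl^2\varepsilon^{-3}\log^2m)$, by Munteanu et al. [16]. The underlying VC dimension is known to grow with $m$ [11]. For the *discrete* Fréchet distance, center vertices lie near input vertices [18], and coresets independent of $m$ are given for time series in [9].

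Our guarantee strengthens that of weak coresets [13], which need only be accurate on a candidate set containing one near-optimal solution; see [19] for another recent relaxation. The sampling distribution follows [14, 17], the corrected weights follow [12], and the conditioning argument for compression schemes is from [15]. That learning can succeed where uniform convergence fails is known in stochastic optimization [20].

Section 2 collects background. Section 3 shows how to edit a center curve, and Section 4 proves the compression theorem. Section 5 constructs the coresets, and Section 6 gives the lower bounds.

## 2 Preliminaries

**Curves.** A curve is a continuous map $\tau:[0,1]\to\mathbb R^d$. The **Fréchet distance** is
$$\mathtt d_F(\tau_1,\tau_2)=\inf_{f_1,f_2}\ \max_u\|\tau_1(f_1(u))-\tau_2(f_2(u))\|,$$
where $f_1,f_2$ range over continuous nondecreasing surjections of $[0,1]$. It is a pseudometric, it is invariant under such reparameterizations, and the infimum is unchanged if $f_1$ is the identity and $f_2$ is a homeomorphism. We write $T^l$ for the polygonal curves with at most $l$ vertices. Throughout, $0<\varepsilon\le1/2$.

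**Lemma 1.** *If two curves of $T^l$ have Fréchet distance at most $r$, their lengths differ by at most $2rl$.*

*Proof.* Take a matching of width $r'>r$. An edge of length $\lambda$ is matched to a subcurve whose ends are at least $\lambda-2r'$ apart. Sum over the edges and let $r'\to r$. ∎

**Describing a point.** A point within distance $\rho$ of a known point can be specified with error at most $\eta/3$ using $O(d\log(2+\rho/\eta))$ bits. Indeed, by a volume argument, only $O(1+\rho/\eta)^d$ cells of a cubic grid of side $\eta/(3\sqrt d)$ meet a ball of radius $\rho$.

**Tail bounds.** Let $Z$ be a sum of at most $N$ independent variables. If each lies in an interval of length $B$, then $\Pr[|Z-\mathbb EZ|\ge t]\le2e^{-2t^2/(NB^2)}$ (Hoeffding). If each lies in $[0,B]$, then $\Pr[Z\ge(1+\varepsilon)\mathbb EZ]\le e^{-\varepsilon^2\mathbb EZ/(3B)}$ (Chernoff).

## 3 Editing a center curve

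Fix a reference curve $\pi\in T^l$ and a precision $\eta\in(0,1/2]$, and put
$$w=21l,\qquad K=\lceil25w/\eta\rceil .$$
A curve $\tau$ is **near** if $\mathtt d_F(\tau,\pi)\le1$.

**A common clock.** Parameterize $\pi$ by arc length on $[0,L]$, and extend it by constants to a $1$-Lipschitz map on $\mathbb R$. For each near $\tau$ choose, by a rule depending only on $\tau$ and $\pi$, continuous nondecreasing surjections $f_1:[0,1]\to[0,1]$ and $f_2:[0,1]\to[0,L]$ with $\|\tau(f_1(u))-\pi(f_2(u))\|\le2$. Reparameterize $\tau$ to visit $\tau(f_1(u))$ at time $f_2(u)+u$, and extend it by constants outside $[0,L+1]$. Then
$$\|\tau(s)-\pi(s)\|\le3\qquad\text{for all }s\in\mathbb R.\tag{1}$$

**Chains.** A **chain** is a map $\psi:\mathbb R\to\mathbb R^d$ that is affine on each of the *pieces* cut out by finitely many *breakpoints*. It may jump at a breakpoint. A condition on $\psi(t)$ is understood to apply to both one-sided limits. The velocity of an affine map $\alpha$ is denoted $\dot\alpha$.

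A chain $\psi$ **$r$-fits** a near curve $\tau$ on an interval $J$ if there is a continuous nondecreasing $f:J\to\mathbb R$ with
$$|f(s)-s|\le w\quad\text{and}\quad\|\tau(s)-\psi(f(s))\|\le r\qquad\text{for all }s\in J.$$
If $J=\mathbb R$, then $f$ is onto. Hence a polygonal curve, extended by constants, that $r$-fits $\tau$ on $\mathbb R$ is within Fréchet distance $r$ of $\tau$. The next lemma is a converse.

**Lemma 2.** *Let $\sigma\in T^l$ satisfy $\mathtt d_F(\sigma,\pi)\le1/4$. Parameterize it by arc length on $[0,L_\sigma]$ and extend it by constants. Then $\sigma$ $(\mathtt d_F(\tau,\sigma)+\eta)$-fits every near $\tau$ on $\mathbb R$.*

*Proof.* Let $L'=\max(L,L_\sigma)+1$. Take an increasing homeomorphism $f$ of $[0,L']$ with $\|\tau(s)-\sigma(f(s))\|\le\mathtt d_F(\tau,\sigma)+\eta\le2$, and extend it by the identity. By (1), $\|\pi(s)-\sigma(f(s))\|\le5$. Lemma 1, applied to prefixes, gives
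$$|\min(s,L)-\min(f(s),L_\sigma)|\le10l\qquad\text{for }s\in[0,L'].$$
In particular $|L-L_\sigma|\le10l$. So $s-\min(s,L)$ and $f(s)-\min(f(s),L_\sigma)$ both lie in $[0,10l+1]$, and $|f(s)-s|\le20l+1\le w$. ∎

**Lemma 3.** *Let $\tau$ be near.*

*(a) If $\psi$ $2$-fits $\tau$ on $[t-w,t+w]$, then $\|\psi(t)-\pi(t)\|\le2w$.*

*(b) Suppose $\psi$ $r$-fits $\tau$ on $J$, and $\|\psi'-\psi\|\le e$ at all times within $2w$ of $J$ other than breakpoints. Then $\psi'$ $(r+e)$-fits $\tau$ on $J$.*

*(c) Suppose $\psi$ $r$-fits $\tau$ on intervals $J_1$ and $J_2$ that both contain $[u,u+2w]$, and $\psi$ has no breakpoint in $[u-w,u+3w]$. Then $\psi$ $r$-fits $\tau$ from the left end of $J_1$ to the right end of $J_2$.*

*(d) If affine maps $\alpha$ and $\gamma$ both $r$-fit $\tau$ on $J$, and $\lambda\in[0,1]$, then $(1-\lambda)\alpha+\lambda\gamma$ $(r+w\|\dot\alpha-\dot\gamma\|)$-fits $\tau$ on $J$.*

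*Proof.* (a) By continuity, $f(s)=t$ for some $s\in[t-w,t+w]$. By (1), the distance is at most $2+3+w\le2w$.

(b) Use the same $f$.

(c) Let $f_1,f_2$ witness the two fits. Let $\xi$ be affine with $\xi(u)=f_1(u)$ and $\xi(u+2w)=f_2(u+2w)$. It is nondecreasing, since $f_1(u)\le u+w\le f_2(u+2w)$. Use $f_1$ before $u$, use $f_2$ after $u+2w$, and use the pointwise median of $f_1,\xi,f_2$ in between. This map is continuous and nondecreasing. The median lies between $f_1(s)$ and $f_2(s)$, and $\psi$ is affine there, so the distance bound follows from the convexity of balls.

(d) Let $f_1,f_2$ be the witnesses, and put $f=(1-\lambda)f_1+\lambda f_2$. The point $(1-\lambda)\alpha(f_1)+\lambda\gamma(f_2)$ is within $r$ of $\tau$. It differs from $(1-\lambda)\alpha(f)+\lambda\gamma(f)$ by $\lambda(1-\lambda)(f_1-f_2)(\dot\alpha-\dot\gamma)$, and $|f_1-f_2|\le2w$. ∎

The following lemma lets us pass from one chain to another along a single edge.

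**Lemma 4 (ramps).** *Let $h\ge20w$ and $r\le2$. Let the chains $\psi_1,\psi_2$ have no breakpoint in $(z-K^2h,z)$, and let them equal the affine maps $\alpha,\gamma$ there. Suppose $\psi_1$ $r$-fits a near curve $\tau$ on $(-\infty,z-h]$, and $\psi_2$ $r$-fits $\tau$ on $\mathbb R$. Let $\psi$ equal $\psi_1$ before $z-Kh$, equal $\psi_2$ after $z$, and run affinely from $\alpha(z-Kh)$ to $\gamma(z)$ in between. Then $\psi$ $(r+\eta)$-fits $\tau$ on $\mathbb R$.*

*Proof.* Let $\delta=\gamma-\alpha$. By Lemma 3(a), $\|\delta\|\le4w$ on $(z-K^2h,z-2h]$. Since $\delta$ is affine, $\|\dot\delta\|\le9w/(K^2h)$ and $\|\delta(z)\|\le5w$.

Put $u_i=z-Kh+ih$ for $0\le i\le K$. For $t\in(u_0,z)$ we have
$$\psi(t)=\alpha(t)+\frac{t-u_0}{Kh}\,\delta(z),\qquad\|\delta(t)-\delta(z)\|\le\frac{9w}K.$$
If moreover $|t-u_i|\le3h$, it follows that
$$\Big\|\psi(t)-\alpha(t)-\frac iK\,\delta(t)\Big\|\le\frac3K\cdot5w+\frac{9w}K=\frac{24w}K.\tag{2}$$

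By (2) with $i=0$ and Lemma 3(b), $\psi$ $(r+\eta)$-fits $\tau$ on $(-\infty,u_2]$. With $i=K$, we get the same on $[u_{K-2},\infty)$.

For $2\le i\le K-2$, both $\alpha$ and $\gamma$ $r$-fit $\tau$ on $[u_{i-1},u_{i+1}]$. By Lemma 3(d), $\alpha+\frac iK\delta$ $(r+w/K)$-fits $\tau$ there. By (2), $\psi$ $(r+\eta)$-fits $\tau$ there.

Consecutive intervals overlap in some $[u_i,u_{i+1}]$ with $1\le i\le K-2$, and $\psi$ is affine on $(u_0,u_K)$. Lemma 3(c) joins them. ∎

By symmetry, the lemma also holds with time reversed.

## 4 Rounding schemes and compression

We first state a general condition on a set of centers. It takes the place of the well-behavedness condition of [17].

**Rounding schemes.** A *test* is a map $V$ from $X$ to finite subsets of $\mathbb R$. Consider a deterministic protocol between an encoder and a decoder. The encoder holds $\pi,\sigma\in C$ and a finite set $Q\subseteq X$ containing $\pi$. The decoder holds only $\pi$. The encoder may send bits, and it may make **queries**, which work as follows.

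1. What the decoder knows so far determines a test $V$.
2. The encoder privately chooses a real number $t$.
3. The *answer* $\hat t$ is the least value $\ge t$ in $\bigcup_{p\in Q}V(p)$, or $\infty$ if there is none.
4. The encoder sends one element of $Q$ and some bits, from which the decoder recovers $\hat t$.

The **gap** of the query is
$$\{p\in X: V(p)\cap[t,\hat t)\neq\emptyset\}.$$
By the choice of $\hat t$, *no element of $Q$ lies in a gap*.

At the end the decoder outputs some $\sigma'\in C$. The protocol is a **$(g,b)$-rounding scheme with error $\varepsilon$** if it uses at most $g$ queries and $b$ bits in total, and
$$\mathtt d(p,\sigma')\le(1+\varepsilon)\,\mathtt d(p,\sigma)+\varepsilon\,\mathtt d(\pi,\sigma)\qquad\text{for every }p\in X\text{ outside all gaps}.\tag{3}$$
We assume $g,b\ge1$, pad messages to exactly $g$ elements and $b$ bits, and let the decoder output $\pi$ on malformed messages.

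**Theorem 5.** *Let $X$ be the set of all curves in $\mathbb R^d$ under $\mathtt d_F$. Then $C=T^l$ has a $(4l,\,O(dl\log(l/\varepsilon)))$-rounding scheme with error $\varepsilon$.*

*Proof.* Whenever we distinguish cases, the encoder announces the case with $O(1)$ bits.

**Fixing the scale.** Let $D=\mathtt d_F(\sigma,\pi)$. If $D=0$, output $\pi$. Otherwise, query the test $V(\tau)=\{\mathtt d_F(\tau,\pi)\}$ with $t=D/2$.

If $\hat t>2D/\varepsilon$, output $\pi$. A curve $\tau$ outside the gap has $\mathtt d_F(\tau,\pi)<D/2$ or $\mathtt d_F(\tau,\pi)>2D/\varepsilon$. In the first case it is closer to $\pi$ than to $\sigma$. In the second case $D\le\varepsilon\,\mathtt d_F(\tau,\sigma)$. Either way (3) holds.

Otherwise $\hat t\in[D/2,2D/\varepsilon]$. The encoder sends an integer $i=O(\log(1/\varepsilon))$ with $2^i\hat t\in[4D/\varepsilon,8D/\varepsilon]$, and both parties take $2^i\hat t$ as the unit of length. Now $\varepsilon/8\le D\le\varepsilon/4$.

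Call a curve **alive** if it is near and lies in no gap so far. The curve $\pi\in Q$ is always alive. We will ensure that
$$\mathtt d_F(\tau,\sigma')\le\mathtt d_F(\tau,\sigma)+\varepsilon^2/8\qquad\text{for every }\tau\text{ alive at the end}.\tag{4}$$
Since $\varepsilon^2/8\le\varepsilon D$, this proves (3) for near curves. Applied to $\pi$, it gives $\mathtt d_F(\sigma,\sigma')\le3D\le3\varepsilon/4$. A curve that is not near has $\mathtt d_F(\tau,\sigma)\ge3/4$, so it satisfies (3) too.

**The invariant.** Apply Section 3 with $\eta=\varepsilon^2/(192l)$, and put
$$h_0=20w,\qquad H=(l+1)K^2h_0,\qquad\Lambda=12K^4H.$$
All these quantities are polynomial in $l/\varepsilon$. Let $r_\tau$ be $\mathtt d_F(\tau,\sigma)$ rounded up to a multiple of $\eta$. A chain has **slack $e$** on $J$ if it $(r_\tau+e)$-fits every alive $\tau$ on $J$. Our slacks will be multiples of $\eta$ not exceeding $23l\eta$, so $r_\tau+e\le2$ throughout.

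The encoder maintains a chain $\psi$, some of whose pieces are **public**. For a public piece, the decoder knows the affine map exactly. It also knows a *core*, which is an interval of positive length within the closed piece. The breakpoints between two consecutive public pieces form a **block**. A block is **settled** once the decoder knows a time within $\Lambda$ of all its breakpoints. Between rounds, the following hold.

- $\psi$ has at most $l$ breakpoints, and its two unbounded pieces are constant and public.
- The jump at a breakpoint is at most $\eta$ times the number of adjacent public pieces, hence at most $2\eta$.
- After $j$ rounds, $\psi$ has slack $(2+10j)\eta$ on $\mathbb R$.

Start with $\psi=\sigma$ as in Lemma 2, with breakpoints at the times of its vertices. The endpoints of $\sigma$ are within $1$ of those of $\pi$. Send them with error at most $\eta$, and use the transmitted points as the values of the two unbounded pieces. Their cores are $[-2,-1]$ and $[L+w,L+w+1]$. This establishes the invariant.

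**A round.** Let $t_1<\dots<t_p$ be the leftmost unsettled block; these symbols always refer to its current breakpoints. Let $\alpha$ and $\beta$ be the public maps to its left and right. Let the core of $\alpha$ end at $a$, and let the core of $\beta$ begin at $a'$. Thus $a\le t_1$ and $t_p\le a'$. The round changes $\psi$ only on $[a,a']$, so all cores and all other blocks are preserved. Let $e$ be the slack at the start of the round.

Suppose first that $p=1$. The decoder can compute the leftmost minimizer $t'$ of $\|\alpha-\beta\|$ on $[a,a']$. Move the breakpoint to $t'$. By convexity, $\|\alpha-\beta\|\le2\eta$ between $t_1$ and $t'$. So the slack grows by at most $2\eta$, and the block is settled.

For $p\ge2$ the round has five steps.

*Step 1: extend $\alpha$ and $\beta$.* Let $\psi^\alpha$ be the chain that follows $\psi$ until time $a$ and follows $\alpha$ from then on. We give the decoder a time $x_L$ such that
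$$\psi^\alpha\text{ has slack }e\text{ on }(-\infty,x_L],\qquad t_1-13w\le x_L\le a'.\tag{5}$$

If $t_1\le a+10w$, then $x_L=a-3w$ works. Otherwise, for near $\tau$ let
$$v(\tau,r)=\sup\{v\in[a+2w,a']:\ \alpha\ r\text{-fits }\tau\text{ on }[a+2w,v]\},$$
whenever this set is nonempty. Let $V(\tau)$ consist of these values for $r\in\eta\mathbb Z\cap[0,2]$, and let $V(\tau)=\emptyset$ if $\tau$ is not near. Query $V$ with $t=t_1-2w$. The answer is conveyed by one curve of $Q$ and one radius.

Since $\psi=\alpha$ on $(a,t_1)$, every alive $\tau$ has $v(\tau,r_\tau+e)\ge t$. This applies to $\pi$, so $\hat t\le a'$. A curve that remains alive is outside the gap, so it has $v(\tau,r_\tau+e)\ge\hat t$. Put $x_L=\hat t-w\ge t_1-3w$. Then $\psi^\alpha$ has slack $e$ on $[a+2w,x_L]$. It also has slack $e$ on $(-\infty,a+4w]$, because it agrees with $\psi$ before $t_1$. Lemma 3(c) gives (5).

Symmetrically, let $\psi^\beta$ follow $\beta$ until time $a'$ and $\psi$ from then on. Reversing time, the decoder obtains $x_R$ such that
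$$\psi^\beta\text{ has slack }e\text{ on }[x_R,\infty),\qquad a\le x_R\le t_p+13w.\tag{6}$$
The decoder now knows
$$x=\min(x_L,x_R),\qquad y=x_R,\qquad G=y-x+H.$$

We use two operations, each with a parameter $h\ge h_0$.

- A **left ramp at $(z,h)$** is allowed if $t_1\le z-K^2h$, there is no breakpoint in $(z-K^2h,z)$, and $z\le\min(x+h,a')$. It applies Lemma 4 with $\psi_1=\psi^\alpha$ and $\psi_2=\psi$. This deletes the block's breakpoints before $z$, and makes $z-Kh$ and $z$ breakpoints.
- A **right ramp at $(z,h)$** is the mirror image, using $\psi^\beta$. It is allowed if $t_p\ge z+K^2h$, there is no breakpoint in $(z,z+K^2h)$, and $z\ge\max(y-h,a)$.

By (5) and (6), an allowed ramp adds at most $\eta$ to the slack. It creates no jump and enlarges none. It leaves $\psi^\alpha$ and $\psi^\beta$ unchanged.

*Step 2: leave at most one distant breakpoint on each side.* Suppose $t_2<x-H$. Cut $(x-H,x)$ into $l+1$ open intervals of length $K^2h_0$. One of them, say $(z-K^2h_0,z)$, contains no breakpoint. Apply the left ramp at $(z,h_0)$. It deletes at least two breakpoints and creates at most two. Then, if $t_{p-1}>y+H$, do the mirror operation inside $(y,y+H)$.

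Now $p$ is still at least $2$, it has not increased, and
$$t_2\ge x-G,\qquad t_{p-1}\le x+G.\tag{7}$$
If $x<y$, then $x=x_L$, and the inequalities $t_1\le x+13w$ and $t_p\ge y-13w$ from (5) and (6) survive both operations. Hence
$$t_p-t_1\ge G-2H.\tag{8}$$
If $x=y$, then (8) is trivial.

*Step 3: find the scale of the block.* We give the decoder a number $B\ge G$ such that
$$[x-B,x+B]\text{ contains at least one breakpoint of the block, and all of }t_2,\dots,t_{p-1},\tag{9}$$
$$t_p-t_1\ge B/K^2-2H.\tag{10}$$
If $p\ge3$, then $B=G$ works, by (7) and (8).

Let $p=2$. Put $A_1=x-t_1$, $A_2=t_2-x$ and $M=\min(A_1,A_2)$. By (7), $M\ge-G$. If $M\le K^2G$, then $B=K^2G$ works.

It remains to treat $M>K^2G$. Let $\gamma$ be the piece between $t_1$ and $t_2$. Let $\theta=\|\dot\alpha-\dot\beta\|$, which the decoder knows. Apply Lemma 3(a), with the alive curve $\pi$, to $\psi$, $\psi^\alpha$ and $\psi^\beta$. It gives $\|\alpha-\gamma\|\le4w$ on $(t_1,x-w]$ and $\|\beta-\gamma\|\le4w$ on $[y+w,t_2)$. Both intervals have length at least $M/2$, so $\theta\le32w/M$.

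If $\theta M\ge\eta$, take $B=32w/\theta$. Then $M\le B\le2KM$. Since $t_2-t_1\ge2M$, both (9) and (10) hold.

If $\theta M<\eta$, we contract $\gamma$ around $x$. Put $h_i=GA_i/M$, so that $h_i\ge G$ and $K^2h_i<A_i$. Apply the left ramp at $(x,h_1)$ and then the right ramp at $(x,h_2)$; both are allowed. With $\rho=KG/M<1$, the block now consists of the three times
$$x-\rho A_1,\qquad x,\qquad x+\rho A_2,$$
at which $\psi$ takes the values of $\alpha$, $\gamma$ and $\beta$ respectively. The chord joining the outer two takes at time $x$ the value
$$c(\rho)=\frac{A_2\,\alpha(x-\rho A_1)+A_1\,\beta(x+\rho A_2)}{A_1+A_2}.$$
The jumps at the old breakpoints were at most $2\eta$, so $\|c(1)-\gamma(x)\|\le2\eta$. Also
$$\|c(\rho)-c(1)\|=(1-\rho)\frac{A_1A_2}{A_1+A_2}\,\theta\le M\theta<\eta .$$
Replace the two new pieces by the chord. This changes $\psi$ by at most $3\eta$ and restores $p=2$. The two breakpoints lie on opposite sides of $x$, and the closer one is at distance $KG$ from it. So $B=K^2G$ satisfies (9) and (10).

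*Step 4: shorten the outer pieces.* If $t_1<x-3K^2B$, then $t_2\in[x-B,x+B]$ by (9). The left ramp at $(t_2,B)$ is then allowed, and we use it to replace $t_1$ by $t_2-KB$. Likewise, if $t_p>x+3K^2B$, we apply the right ramp at $(t_{p-1},2B)$. It is allowed because $t_{p-1}\in[x-B,x+B]$ and $y\le x+B$. When $p=2$, at most one of these cases occurs.

The whole block now lies within $3K^2B$ of $x$. A ramp in this step has length at least $KB$, so (10) still holds.

*Step 5: settle the block or split it.* If $B\le4K^2H$, the block lies within $\Lambda$ of $x$ and is settled.

Otherwise (10) gives $t_p-t_1\ge B/(2K^2)$, so some piece between $t_1$ and $t_p$ has length at least $B/(2K^2l)$. Consider the times
$$x+\frac{iB}{8K^2l},\qquad i\in\mathbb Z,\quad|i|\le24K^4l.$$
Send the indices of the first and last of these that lie in the closed piece. They are at least half the length of the piece apart. By Lemma 3(a), the values of the piece at these two times are within $2w$ of the values of $\pi$. Send them with error at most $\eta/3$.

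The affine map through the transmitted points differs from the piece by at most $\eta$ along its whole length. Substitute it for the piece and declare it public, with the interval between the two times as its core. The block splits into two nonempty blocks.

Steps 2, 3, 4 and 5 add at most $2\eta$, $5\eta$, $2\eta$ and $\eta$ to the slack. So the invariant is maintained.

**The output.** Blocks are nonempty and there are at most $l$ breakpoints. Hence at most $l-1$ rounds split a block, and at most $l$ rounds settle one. When all blocks are settled, the slack is at most $20l\eta$.

The encoder now sends the block sizes. For each breakpoint $t$, it sends the right limit of $\psi$ at $t$ with error at most $\eta$. This point lies within $2w+\Lambda$ of the value of $\pi$ at a time known to the decoder. The decoder outputs the polygonal curve $\sigma'\in T^l$ through these points.

Timed by the breakpoints, $\sigma'$ is within $3\eta$ of $\psi$ everywhere, so it has slack $23l\eta$. Thus $\mathtt d_F(\tau,\sigma')\le\mathtt d_F(\tau,\sigma)+24l\eta$ for every alive $\tau$, which is (4).

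There are at most $1+2(2l-1)\le4l$ queries. Each round and each output vertex costs $O(d\log(l/\varepsilon))$ bits. ∎

**Corollary 6 (compression).** *For every finite set $P$ of curves and every $\sigma\in T^l$, there are at most $4l+1$ curves of $P$ and $O(dl\log(l/\varepsilon))$ bits from which a fixed decoder reconstructs $\sigma'\in T^l$ with $\mathtt d_F(\tau,\sigma')\le(1+\varepsilon)\,\mathtt d_F(\tau,\sigma)$ for all $\tau\in P$.*

*Proof.* Send a curve $\tau_0\in P$ closest to $\sigma$. Let $\pi$ be a curve of $T^l$ closest to $\tau_0$, chosen by a fixed rule; one exists by compactness. Then $\mathtt d_F(\pi,\sigma)\le2\,\mathtt d_F(\tau,\sigma)$ for all $\tau\in P$. Apply Theorem 5 with $Q=P\cup\{\pi\}$ and error $\varepsilon/3$. Whenever $\pi$ is to be sent, one bit indicates this. ∎

## 5 Computing coresets

Suppose that $C$ has a $(g,b)$-rounding scheme with error $\varepsilon$. The construction starts from a solution $A$ of cost $U\le c_0\Delta$, where $c_0\ge1$. If $U=0$, then $A$ weighted by its cluster masses is an exact coreset, so assume $U>0$.

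> **Algorithm.**
>
> 1. Assign each $p\in P$ to a nearest center $\pi(p)\in A$, and let $u(p)=\mathtt d(p,A)$. Discard unused centers. Let $P_1,\dots,P_{k'}$ be the clusters, with centers $\pi_i$ and masses $\mu_i$.
> 2. For $p\in P_i$, put $q(p)=\dfrac{\mu(p)}2\Big(\dfrac{u(p)}U+\dfrac1{k'\mu_i}\Big)$.
> 3. Draw $p_1,\dots,p_N$ independently from $q$, where $N=\big\lceil c_1k\varepsilon^{-2}\big(b+g\log(kgb/\varepsilon)\big)\big\rceil$ for a large absolute constant $c_1$.
> 4. Let $Q$ be the list of the samples and the centers of $A$, with weights
> $$\omega(p_j)=\frac{\mu(p_j)}{Nq(p_j)},\qquad\omega(\pi_i)=(1+\varepsilon)\mu_i-\sum_{j:\,p_j\in P_i}\omega(p_j).$$
> 5. For $\sigma\in C$, let $\varphi(\sigma)$ be the output of the rounding scheme on $\sigma$ and $Q$, where $\pi$ is a center of $A$ nearest to $\sigma$.

**Theorem 7.** *With probability at least $9/10$, the algorithm returns a $13c_0\varepsilon$-coreset up to rounding.*

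*Proof.* We bound three failure events and then verify (R1) and (R2).

*Positive weights.* The variable $\mathbf 1[p\in P_i]\,\mu(p)/q(p)$ has mean $\mu_i$ and is at most $2k\mu_i$. By Chernoff's bound, all weights are positive except with probability $ke^{-\varepsilon^2N/(6k)}$.

*Patterns.* A pattern specifies, for each of $k$ centers, a member of $A$, a sequence of $g$ positions in the list $Q$, and $b$ bits. There are at most
$$\Pi=\big(k(N+k)^g2^b\big)^k$$
patterns, and the messages used to round any solution are described by one of them.

Fix a pattern, and condition on the at most $kg$ samples that it mentions. This fixes the decoded solution $S'$, the tests and the answers. The other samples remain independent with law $q$. Note that $kg\le\varepsilon N/4$.

*Estimating $S'$.* Let
$$Z(p)=\frac{\mu(p)}{q(p)}\big(\mathtt d(p,S')-\mathtt d(\pi(p),S')\big),\qquad W=\sum_i\mu_i\,\mathtt d(\pi_i,S').$$
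Then $|Z|\le2U$ and $W\le\mathrm{cost}(P,S')+U$. Moreover,
$$\mathrm{cost}(P,S')=\mathbb EZ+W,\qquad\mathrm{cost}(Q,S')=\frac1N\sum_jZ(p_j)+(1+\varepsilon)W.$$
Consider the deviation $\frac1N\sum_j(Z(p_j)-\mathbb EZ)$. The mentioned samples contribute at most $4Ukg/N\le\varepsilon U$ in absolute value. By Hoeffding's bound, so do the others, except with probability $2e^{-\varepsilon^2N/8}$. Outside that event,
$$|\mathrm{cost}(Q,S')-\mathrm{cost}(P,S')|\le\varepsilon\,\mathrm{cost}(P,S')+3\varepsilon U.\tag{11}$$

*Gaps are light.* The pattern does not determine the private numbers $t$. However, for each of its at most $kg$ queries, the possible gaps
$$\{p\in P:V(p)\cap[t,\hat t)\ne\emptyset\},\qquad t\in\mathbb R,$$
form a finite nested family. For each integer $0\le i\le kg/\varepsilon$, mark the smallest member of $q$-mass at least $i\varepsilon/(kg)$, if there is one. Every member contains a marked member whose mass is smaller by at most $\varepsilon/(kg)$.

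There are at most $(kg/\varepsilon+1)^{kg}$ unions of one marked member per query. A union of mass greater than $\varepsilon$ is missed by all unmentioned samples with probability at most $e^{-\varepsilon N/2}$. If no such union is missed, then for any choice of the numbers $t$ whose gaps avoid $Q$, the union of the gaps has $q$-mass at most $2\varepsilon$.

Summing over all patterns, the total failure probability is at most
$$ke^{-\varepsilon^2N/(6k)}+\Pi\Big(2e^{-\varepsilon^2N/8}+(kg/\varepsilon+1)^{kg}e^{-\varepsilon N/2}\Big),$$
which is at most $1/10$ for large $c_1$. Assume from now on that no failure occurs.

*The guarantees.* Since $U\le c_0\,\mathrm{cost}(P,S')$, inequality (11) gives (R2).

For (R1), fix a solution $S$ and $\sigma\in S$. Every $p\in X$ has $\mathtt d(\sigma,A)\le\mathtt d(p,\sigma)+u(p)$. So (3) gives, for $p$ outside the gaps,
$$\mathtt d(p,\varphi(\sigma))\le(1+2\varepsilon)\,\mathtt d(p,\sigma)+\varepsilon u(p).\tag{12}$$
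This applies to all of $Q$, and $\sum_{p\in Q}\omega(p)u(p)\le2U$. Hence (R1) holds for $Q$.

For an arbitrary $p\in P$, apply (12) to $\pi(p)\in Q$ and use the triangle inequality twice:
$$\mathtt d(p,\varphi(\sigma))\le(1+2\varepsilon)\,\mathtt d(p,\sigma)+3u(p).$$
The gaps of all centers of $S$ together have $q$-mass at most $2\varepsilon$, and $\mu(p)u(p)\le2Uq(p)$. The total excess over $P$ is therefore at most
$$\varepsilon U+3\cdot2U\cdot2\varepsilon\le13c_0\varepsilon\Delta.\qquad∎$$

Combining Theorems 5 and 7, with constant $c_0$ and rescaled $\varepsilon$, gives the main result.

**Theorem 8.** *Let $P$ be any finite weighted set of continuous curves in $\mathbb R^d$, and let $C=T^l$. With probability at least $9/10$, the algorithm returns an $\varepsilon$-coreset up to rounding, under $\mathtt d_F$, of size*
$$O\Big(\frac{kl}{\varepsilon^2}\Big(d\log\frac l\varepsilon+\log k\Big)\Big).$$
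*The map $\varphi$ is determined by the coreset and takes at most $k^{O(l)}(l/\varepsilon)^{O(dl)}$ values.*

**Running time.** For general curves, Theorem 8 makes no computational claim. For polygonal curves, everything takes polynomial time on a real RAM with square roots.

To find $A$, take a constant-factor metric $k$-median solution with centers in $P$ [2], and replace each center by a $4$-approximate $l$-vertex simplification [4, Lemma 7.1]. Let $S^*$ be optimal. The best simplification error of a center $c$ is at most $\mathtt d_F(c,p)+\mathtt d_F(p,S^*)$ for every $p$ in its cluster, so $A$ has cost $O(\Delta)$.

Distances and clocks are computed as in [1]. On each linear piece of $\tau$, the pairs $(s,t)$ with $|t-s|\le w$ and $\|\tau(s)-\alpha(t)\|\le r$ form a convex set. Thus $v(\tau,r)$ is found in one scan that keeps $f$ as small as possible at each vertex. Rounding one center takes time polynomial in $|Q|$, $m$, $d$, $l$ and $1/\varepsilon$.

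## 6 Lower bounds

We first show that rounding is necessary, even if the coreset may contain curves that are not in the input. The zigzags are of the kind used in [10] to show that the doubling dimension is unbounded.

**Theorem 9.** *Let $d=1$, $k=2$ and $l=4$. For every $m\ge6$ there is an input of curves with at most $m$ vertices for which every strong $\frac1{20}$-coreset has size $\Omega(\log m)$.*

*Proof.* Let $M=\lfloor m/2\rfloor-1$. For $I\subseteq\{1,\dots,M\}$, let $\tau_I$ move from $0$ to $10M+10$, with a backward step from $10i+1$ to $10i-1$ for each $i\in I$. Let $P$ consist of all $\tau_I$, with equal weights. Put
$$\sigma_i=\langle0,\ 10i+2,\ 10i-2,\ 10M+10\rangle.$$

Then $\mathtt d_F(\tau_I,\sigma_i)$ is $1$ if $i\in I$, and $2$ otherwise. For the upper bounds, traverse the backward steps at $10i$ together if both exist, and otherwise let one curve wait at the midpoint of the other's backward step. For the lower bounds, note that $\tau_I$ never retreats by more than $2$, and that it crosses $10i$ only once if $i\notin I$. Similarly, $\mathtt d_F(\sigma_i,\sigma_j)\le2$. Hence, for $i\ne j$,
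$$\mathrm{cost}(P,\{\sigma_i\})=3/2,\qquad\mathrm{cost}(P,\{\sigma_i,\sigma_j\})=5/4.$$

Let $Q$ be a strong $\frac1{20}$-coreset. Moving a center to infinity shows that its total weight is at most $1.05$. For each $\gamma\in Q$, the numbers $\mathtt d_F(\gamma,\sigma_i)$ lie in an interval of length $2$. If $M>100^{|Q|}$, then by the pigeonhole principle some $i\neq j$ satisfy $|\mathtt d_F(\gamma,\sigma_i)-\mathtt d_F(\gamma,\sigma_j)|\le1/50$ for all $\gamma\in Q$. Then
$$\mathrm{cost}(Q,\{\sigma_i,\sigma_j\})\ge0.95\cdot\tfrac32-\tfrac{1.05}{50}>1.05\cdot\tfrac54,$$
a contradiction. ∎

The last inequality survives a small uniform perturbation of the inputs. So polynomial curves have no strong coresets of size independent of their degree.

Next, the sample size in Theorem 8 cannot be improved by more than a logarithmic factor.

**Theorem 10.** *Let $k\ge1$, $l\ge3$ and $d\ge2$, and let $\varepsilon$ be below an absolute constant. Suppose an algorithm receives $N$ independent samples from $\mu$ and, for every weighted set of polygonal curves, outputs a $(1+\varepsilon)$-approximate solution with probability at least $9/10$. Then $N=\Omega(kld/\varepsilon^2)$. This holds already for a family of inputs that share a $4$-approximate solution $A$ for which the distribution $q$ of Section 5 equals $\mu$.*

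The construction hides $k\lfloor l/3\rfloor$ independent directions, each chosen among $2^{\Omega(d)}$ possibilities, and forces a good solution to find most of them. The proof is in the Appendix.

## 7 Conclusion

The sample size needed for $k$-median clustering of curves under the Fréchet distance is $\tilde\Theta(kld/\varepsilon^2)$, for $d\ge2$ and $l\ge3$, when nothing is assumed about the curves beyond continuity. The dependence on $m$ in strong coresets comes from centers that can be rounded away at no significant cost.

Several questions remain. Can the logarithmic factor in Theorem 8 be removed? Theorem 10 concerns sampling; can other constructions do better? Finally, our inputs are arbitrary but our centers are polygonal. Do spline centers have rounding schemes too?

## Appendix: Proof of Theorem 10

**The gadget.** By the Gilbert–Varshamov bound for linear codes, there is a subgroup $\Gamma$ of $\{\pm1\}^{d-1}$ with $|\Gamma|\ge\max(2,2^{\Omega(d)})$ whose elements differ pairwise in at least a quarter of the coordinates. Scale its elements to unit vectors $u$ orthogonal to the last basis vector $e_d$. Distinct elements satisfy $\langle u,u'\rangle\le1/2$. Put
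$$z=68e_d,\qquad v_u=14u+20e_d,\qquad c_u=\tfrac12(z+v_u)=7u+44e_d.$$
Thus $\|v_u\|<25$ and $\|z-v_u\|=50$. *Leg $u$* is the segment from $0$ to $v_u$. For $I\subseteq\Gamma$, let $Y_I$ be the union of the first coordinate axis and the legs in $I$. Let $B_u$ be the closed ball of radius $1/4$ around $c_u$. These balls are disjoint.

Let $\rho=10^{-5}$ and $\xi=1040\varepsilon/\rho$; we assume $\xi<1$. Under the law $\nu_0$, a random set $I$ omits each element of $\Gamma$ independently with probability $\rho$. The law $\nu_u$ is the same, except that $u$ is omitted with probability $\rho(1-\xi)$. Define
$$f(c,I)=\max(25,\mathrm{dist}(c,Y_I)),\qquad F_u(c)=\tfrac12\max(25,\|c-z\|)+\tfrac12\,\mathbb E_{I\sim\nu_u}f(c,I),$$
and define $F_0$ likewise from $\nu_0$.

**Lemma 11.** *The function $F_u$ attains its minimum $F^*\in[25,26]$ in $B_u$. Outside $B_u$ it is at least $F^*+\rho\xi/4$.*

*Proof.* Direct computation shows that $c_u$ is at distance $25$ from $v_u$, at distance at least $\sqrt{723}$ from every other leg, and at distance between $44$ and $\sqrt{1985}$ from the axis. So a point of $B_u$ is within $25.25$ of leg $u$, at least $26.5$ from the other legs, and between $43$ and $45$ from the axis. In particular $F_u(c_u)\le25+10\rho$.

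Suppose that $\|c-z\|$ and $\mathrm{dist}(c,Y_\Gamma)$ are both at most $25.001$. Let $y\in Y_\Gamma$ be nearest to $c$. Then $\|y-z\|\le50.002$, so $y=\lambda v_{u'}$ lies on a leg. We have
$$\|y-z\|^2\ge50^2+2(1-\lambda)\langle z-v_{u'},v_{u'}\rangle=50^2+1528(1-\lambda),$$
which gives $\|y-v_{u'}\|<0.01$. The parallelogram law gives $\|c-\frac12(y+z)\|^2\le25.001^2-25^2$. Hence $c\in B_{u'}$. Consequently, a point $c$ outside all the balls has $F_u(c)\ge25.0005\ge F_u(c_u)+\rho$.

Now let $c\in B_{u'}$ with $u'\ne u$. The sign change in $\Gamma$ that takes $u'$ to $u$ permutes the legs and preserves $z$ and the axis. It takes $c$ to a point $\tilde c\in B_u$ with $F_0(\tilde c)=F_0(c)$. For every point $y$,
$$F_u(y)=F_0(y)-\tfrac12\rho\xi\ \mathbb E_{I\sim\nu_0}\big[f(y,I\setminus\{u\})-f(y,I\cup\{u\})\big].$$
At $y=\tilde c$ the bracket is always at least $1$. At $y=c$ it vanishes if $u'\in I$, and it is at most $20$ otherwise. So
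$$F_u(c)-F_u(\tilde c)\ge\tfrac12\rho\xi(1-20\rho)\ge\rho\xi/4.$$
The lemma follows because $B_u$ is compact. ∎

By symmetry, $F^*$ does not depend on $u$.

**The curves.** Let $l'=\lfloor l/3\rfloor$. Place gadgets at $o_j=1000j\,e_1$ for $1\le j\le l'$, each with a hidden element $u_j\in\Gamma$. Points of gadget $j$ are written relative to $o_j$.

A random input curve walks along the axis from $o_1$ to $o_{l'}$ and has one uniformly chosen *active* gadget. At each inactive gadget it goes to $44e_d$ and back. At the active gadget $j$ it first makes $l$ round trips between $\pm25e_1$ and returns to $0$. Then, with probability $1/2$, it goes to $z$ and back. Otherwise it draws $I\sim\nu_{u_j}$ and goes out and back along each leg in $I$.

The input $\mu$ is the uniform mixture of $k$ translated copies of this distribution. Their starting points are at least $1000k$ apart, and their hidden elements are chosen separately. There are $J=kl'$ gadgets in all.

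Every curve of a copy is within $68$ of the segment $o_1o_{l'}$. It is therefore at distance exactly $100$ from the segment joining $o_1-100e_1$ to $o_{l'}$. These $k$ longer segments form a solution $A$ with $q=\mu$.

A curve at distance less than $25$ from an input curve must cross a hyperplane orthogonal to $e_1$ at least $l$ times, which no curve of $T^l$ does. So every input curve is at distance at least $25$ from every center, and $A$ is $4$-approximate.

**The optimum is at most $F^*$.** In each copy, take the center that walks along the axis and, at gadget $j$, goes to a minimizer $c_j^*\in B_{u_j}$ of $F_{u_j}$ and back. It has $3l'\le l$ vertices.

At an inactive gadget, the two excursions are within $8$ of each other. An excursion to $z$ is matched within $\|c_j^*-z\|$. During the round trips and the legs, the center waits at $0$, within distance $25$. If the input curve has legs $I$, the center makes its own excursion while the input curve waits at the point of $Y_I$ nearest to $c_j^*$. That point is visited and has norm at most $25$, so this costs at most $f(c_j^*,I)$. The average cost is thus at most $F^*$.

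**A good solution reveals the hidden elements.** Let $S$ have cost at most $(1+\varepsilon)F^*\le27$. Each copy has a curve within $27k$ of some center. That center is within $27k+136$ of the whole copy and at least $973k$ from all other copies. So each copy is served by exactly one center $\sigma$.

Let $c_j$ be a point of $\sigma$ nearest to the point $z$ of gadget $j$, and consider the average cost of the curves with active gadget $j$. If $\|c_j-z\|>100$, this average exceeds $50$. Otherwise, the other gadgets are farther from $c_j$ than the axis is. A curve visiting $z$ then costs at least $\max(25,\|c_j-z\|)$, and a curve with legs $I$ costs at least $f(c_j,I)$. So the average is at least $F_{u_j}(c_j)$.

By Lemma 11, the fraction of gadgets with $c_j\notin B_{u_j}$ is at most
$$\frac{26\varepsilon}{\rho\xi/4}=\frac1{10}.$$
Guessing the ball that contains $c_j$ therefore recovers at least $9/10$ of the hidden elements.

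**Counting information.** Choose the hidden elements independently and uniformly. By the above, some gadget $j$ is guessed correctly with probability at least $0.81$.

Compare this experiment with the one in which gadget $j$ uses $\nu_0$ instead of $\nu_{u_j}$. There the sample is independent of $u_j$, so the guess is correct with probability at most $1/|\Gamma|$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. The relative entropy between the two experiments is
$$\frac N{2J}\,\mathrm{kl}\big(\rho(1-\xi)\,\|\,\rho\big)\le\frac{N\rho\xi^2}J.$$
By the data processing inequality, it is at least $\mathrm{kl}(0.81\,\|\,1/|\Gamma|)\ge0.1\ln|\Gamma|$. Hence
$$N\ge\frac{0.1\,J\ln|\Gamma|}{\rho\xi^2}=\Omega\Big(\frac{kld}{\varepsilon^2}\Big).\qquad∎$$
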